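# On the optimal value function at strictly abnormal optimal controls

Claude

*Autonomous unpublished manuscript*

Betrachtet werden Steuerungsprobleme mit $C^2$-Daten, offenem Steuerbereich und $S$ Gleichungsnebenbedingungen mit rechter Seite $p$. Besitzt eine optimale Steuerung keinen normalen Lagrange-Multiplikator und enthalten ihre abnormalen Multiplikatoren von endlichem Index keine abgeschlossene Halbebene, so fällt der Optimalwert in einem offenen Kegel mindestens wie eine Quadratwurzel. Die betreffenden Parameter bilden eine Nullmenge für das $(S-\frac12)$-dimensionale Hausdorff-Maß. Der Exponent ist scharf.

Рассматриваются задачи управления с данными класса $C^2$, открытым множеством управлений и $S$ ограничениями-равенствами с правой частью $p$. Если оптимальное управление не имеет нормального множителя Лагранжа, а его анормальные множители конечного индекса не содержат замкнутой полуплоскости, то оптимальное значение убывает в некотором открытом конусе по меньшей мере как квадратный корень. Такие параметры образуют множество нулевой $(S-\frac12)$-мерной меры Хаусдорфа. Показатель точен.

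We consider optimal control problems with $C^2$ data, an open control set and $S$ equality constraints with right-hand side $p$. Suppose that an optimal control has no normal Lagrange multiplier, and that its abnormal multipliers of finite Morse index contain no closed half-plane. We show that the optimal value then falls at least like a square root in an open cone of directions. The parameters for which such a control exists form a set of $(S-\frac12)$-dimensional Hausdorff measure zero. The exponent cannot be lowered, even for polynomial data. If a half-plane is allowed, the set can have positive Lebesgue measure for $C^\infty$ data. As an application we obtain a bracket criterion for the minimizing Sard property in sub-Riemannian geometry.

## 1. Introduction

This paper deals with optimal control problems whose necessary conditions can be satisfied only with a vanishing multiplier of the cost. GOLLAN [11, Theorem 2.1 B] showed that in this case the optimal value $V$ decreases with infinite slope along suitably corrected perturbations $\varepsilon p+o(\varepsilon)$. His illustration [11, Example 6.2] is a boat in a current of speed $c>1$. There the least time needed to reach $(a,b)$ is
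$$V(a,b)=\frac{ac-\sqrt{a^2-(c^2-1)b^2}}{c^2-1}.$$
So the infinite slope is that of a square root, and it occurs only on the boundary of the attainable set. We ask how much of this is general. *How fast must the value fall, and for how many parameters can it do so?*

The second question is of Sard type, but Sard's theorem fails in infinite dimensions, even for polynomial maps (KUPKA [12]; see also [13]). For inequality constraints, CLARKE [9] deduced normality for almost all parameters from the monotonicity of $V$. For equality constraints, normality on an open dense set is known in sub-Riemannian geometry [1] and for a class of affine systems [7]. TRÉLAT [16] studied the level sets of $V$ near abnormal minimizers of corank one.

The closest result known to us is due to RIFFORD [14]. In a complete sub-Riemannian manifold, the singular minimizers from a given point end in a Lebesgue null set, provided that for almost every endpoint all minimizers have Goh rank at most one.

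In Chapter 2 we prove a square root estimate under a condition which puts no bound on the number of independent multipliers. In Chapter 3 we show that this estimate alone confines the parameter to a set of $(S-\frac12)$-dimensional measure zero. This is the main result. In Chapter 4 we obtain Rifford's theorem under a weaker hypothesis and, for strictly abnormal minimizers, with a stronger conclusion. Two examples in Chapter 5 show that the exponent is sharp and that the condition is needed.

The problem is the following:
$$(P)_p:\qquad V(p)=\inf\{I^0(u)\mid I^\gamma(u)=p^\gamma,\ 1\le\gamma\le S\},$$
where
$$I^\gamma(u)=g^\gamma(x(1))+\int_0^1L^\gamma(t,x,u)\,dt,\qquad \dot x=f(t,x,u),\quad x(0)=x_0. \tag{1.1}$$
The functions $f,g^\gamma,L^\gamma$ are of class $C^2$. A control is a measurable function with values in some compact subset of a fixed open set $U\subseteq\mathbf R^m$. The controls whose trajectories exist on $[0,1]$ form an open subset of $L^\infty$, on which $I^0$ and $I=(I^1,\dots,I^S)$ are of class $C^2$. We assume neither existence of solutions nor semicontinuity of $V$.

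An optimal control $u$ is called *strictly abnormal* if there is no $\lambda$ with $DI^0(u)+\lambda DI(u)=0$. Equivalently,
$$DI^0(u)\ \text{ does not vanish on }\ K=\ker DI(u). \tag{1.2}$$
This implies that the maximum principle has no normal multiplier, which is the case $\Omega_1=\emptyset$ of [11]. The converse holds if $U$ is convex, $f,L^1,\dots,L^S$ are affine in $u$, and $L^0$ is convex in $u$. All results below concern (1.2).

Let $\Lambda_0=\{\lambda\mid\lambda DI(u)=0\}$. For $\lambda\in\Lambda_0$ let $Q_\lambda$ be the second variation $\lambda D^2I(u)$, restricted to $K$. Its *index* is the supremum of the dimensions of the subspaces on which it is negative definite. Put
$$\Lambda_f=\{\lambda\in\Lambda_0\mid Q_\lambda\text{ has finite index}\}.$$
A form has finite index if and only if it is nonnegative on a subspace of finite codimension. Hence $\Lambda_f$ is a convex cone. Our assumption is:
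$$\Lambda_f\text{ contains no closed half-plane }\mathbf R\mu+\mathbf R_+\nu\quad(\mu,\nu\text{ independent}). \tag{1.3}$$
In other words, $\Lambda_f$ either is a line or contains no line. The second alternative is a variant of ARUTYUNOV's 2-normality [4].

We need one known result on quadratic maps.

**Theorem 1.1** ([3, Section 20.2]): *Let $B$ be a symmetric bilinear map on a real vector space $X$ with values in $\mathbf R^k$. If $\lambda B$ has index at least $k$ for every $\lambda\ne0$, then there is $w\in X$ with $B(w,w)=0$ and $B(w,X)=\mathbf R^k$.*

The case of infinite-dimensional $X$ reduces to the finite-dimensional one by compactness of the sphere $|\lambda|=1$.

## 2. The square root estimate

**Theorem 2.1:** *Let $u$ be a strictly abnormal optimal control of $(P)_p$ which satisfies (1.3). Then there are a nonempty open cone $\Gamma\subseteq\mathbf R^S$ and $c,\varepsilon>0$ such that*
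$$V(p+q)\le V(p)-c\sqrt{|q|}\qquad\text{for all } q\in\Gamma,\ |q|\le\varepsilon. \tag{2.1}$$

In particular, no correction term $o(|q|)$ is needed in $\Gamma$. Estimates of square root order for abnormal problems under second order regularity assumptions were given by ARUTYUNOV and IZMAILOV [5], and Step 3 below is the usual rescaling at a regular zero of the second variation [3, 6]. We apply it to all constraints but one. The last constraint may be arbitrarily degenerate and is handled by optimality.

**Proof:** We may assume $p=0$ and $V(0)=0$. Derivatives without an argument are taken at $u$.

*Step 1: Choice of a direction.* Let $T$ be the set of unit vectors $\lambda\in\Lambda_0$ for which $Q_\lambda$ has index at most $2S$. It is compact, since the index is lower semicontinuous. We claim that there is $e\ne0$ with $\lambda e\neq0$ for all $\lambda\in T$.

This is clear if $T$ is empty or $\Lambda_f$ is a line. Otherwise $\Lambda_f$ contains no line. Then $0\notin\operatorname{co}T$, and $e$ is obtained by strict separation.

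Choose linear coordinates $(y,\tau)\in\mathbf R^{S-1}\times\mathbf R$ with $e=(0,1)$, and write $I=(\tilde I,I^S)$ accordingly. Put
$$Y=\operatorname{im}D\tilde I,\qquad Z=\mathbf R^{S-1}/Y,\qquad B(v,w)=D^2\tilde I(v,w)\bmod Y\quad(v,w\in K).$$
The linear forms on $Z$ are the $\lambda\in\Lambda_0$ with $\lambda e=0$. Hence $\lambda B$ has index greater than $2S$ for each nonzero linear form $\lambda$ on $Z$.

*Step 2: Choice of a variation.* By (1.2) there is $v_0\in K$ with $DI^0v_0=-1$. The space
$$K_1=\{w\in K\mid DI^0w=0,\ B(v_0,w)=0\}$$
has codimension at most $S$ in $K$. So the above indices exceed $S$ on $K_1$, and Theorem 1.1 applies there.

Near the zero which it provides, $w\mapsto B(w,w)$ is a submersion. This map therefore takes all small values at regular points, and by homogeneity it takes every value at a regular point. Choose $w\in K_1$ with $B(w,w)=-B(v_0,v_0)$ and $B(w,K_1)=Z$. (If $Z=0$, take $w=0$.) Then $v=v_0+w$ satisfies
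$$v\in K,\qquad DI^0v=-1,\qquad B(v,v)=0,\qquad B(v,K_1)=Z. \tag{2.2}$$

*Step 3: The first $S-1$ constraints.* Choose subspaces $W_1\subseteq K_1$ and $W_2\subseteq L^\infty$ such that $B(v,\cdot):W_1\to Z$ and $D\tilde I:W_2\to Y$ are isomorphisms. For $w_i\in W_i$ and small $h\ne0$ put
$$d=v+w_1+hw_2,\qquad \Phi(h,w_1,w_2)=h^{-2}\tilde I(u+hd).$$
Since $v\in K$ and $W_1\subseteq K$, we have
$$\Phi=D\tilde Iw_2+\int_0^1(1-\theta)\,D^2\tilde I(u+\theta hd)(d,d)\,d\theta,$$
$$D_w\Phi\,(w_1',w_2')=\int_0^1D^2\tilde I(u+\theta hd)(d,w_1')\,d\theta+D\tilde I(u+hd)w_2'.$$
Thus $\Phi$ and $D_w\Phi$ extend continuously to $h=0$.

Because $B(v,v)=0$, there is $\bar w\in W_2$ with $\Phi(0,0,\bar w)=0$. At this point $D_w\Phi$ is the map $(w_1',w_2')\mapsto D^2\tilde I(v,w_1')+D\tilde Iw_2'$, which is invertible. By the implicit function theorem, the equation $\Phi=\eta$ has a solution depending continuously on $(h,\eta)$ near $(0,0)$.

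Let $u(h,\eta)=u+hd$ be the resulting control and put $\varphi(h,\eta)=I^S(u(h,\eta))$. By (2.2) there are $\delta,C>0$ such that, for $0<h\le\delta$ and $|\eta|\le\delta$,
$$\tilde I(u(h,\eta))=h^2\eta,\qquad I^0(u(h,\eta))\le-h/2,\qquad|\varphi(h,\eta)|\le Ch^2. \tag{2.3}$$

*Step 4: The last constraint.* If $\varphi(\delta,0)=0$, then $u(\delta,0)$ is admissible for $(P)_0$ and has negative cost, which is impossible. Replacing $e$ by $-e$ if necessary, we have $\varphi(\delta,0)>0$.

Let $\tau>0$ be small and $|y|\le\delta\tau/C$. Put $h_0=\sqrt{\tau/C}$. The function $h\mapsto\varphi(h,y/h^2)$ is defined and continuous on $[h_0,\delta]$. At $h_0$ it is at most $\tau$, by (2.3). At $\delta$ it is close to $\varphi(\delta,0)$, hence greater than $\tau$. So it equals $\tau$ for some $h\ge h_0$, and (2.3) gives
$$V(y,\tau)\le-\tfrac12\sqrt{\tau/C}.$$
This proves (2.1) with $\Gamma=\{|y|<\delta\tau/C\}$. ■

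**Remark 2.2:** Condition (1.3) is automatic if $\dim\Lambda_0\le1$, in particular if $S=1$. It also holds if no nonzero $\lambda\in\Lambda_0$ has $H_{uu}=0$ almost everywhere, where $H$ is the Hamiltonian of the abnormal multiplier $\lambda$. Indeed,
$$Q_\lambda(v)=-\int_0^1H_{uu}(v,v)\,dt+O(\|v\|_{L^1}^2).$$
Suppose that $H_{uu}(w,w)\ge c>0$ on a set $A$ of positive measure, for some $w\in\mathbf R^m$. Shrink $A$ and use $\|v\|_{L^1}^2\le|A|\,\|v\|_{L^2}^2$. Then $Q_\lambda$ is negative definite on the infinite-dimensional space of all $v=\alpha(\cdot)w\in K$ supported in $A$. Hence $\pm\lambda\in\Lambda_f$ forces $H_{uu}=0$.

## 3. The exceptional set of parameters

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure. Let $\Sigma$ be the set of all $p$ for which $(P)_p$ has a strictly abnormal optimal control satisfying (1.3).

**Theorem 3.1:** $\mathcal H^{S-1/2}(\Sigma)=0$.

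The exponent is the one which the Morse–Sard theorem gives for $C^2$ maps of $\mathbf R^S$ into itself [10, 3.4.3]. So optimality compensates for the infinite dimension of the space of controls.

The proof combines a countable decomposition, of the kind used for Dini derivatives in [15], with the following lemma.

**Lemma 3.2:** *Let $G\subset\mathbf R^{S-1}\times\mathbf R$ be compact, and let $\psi:G\to\mathbf R$ satisfy*
$$|\psi(y,s)-\psi(y',s')|\le|y-y'|+|s-s'|^2. \tag{3.1}$$
*Then the image of $G$ under $\Psi(y,s)=(y,\psi(y,s))$ has $\mathcal H^{S-1/2}$-measure zero.*

**Proof:** By an $(r,\eta)$-box we mean the product of a cube of side $\eta r^2$ in $\mathbf R^{S-1}$ and an interval of length $r$. Note that
$$(\eta r^2)^{S-1/2}=\eta^{1/2}\cdot(\text{volume of the box}). \tag{3.2}$$

*Step 1:* Let $N\subseteq G$ be a Lebesgue null set. Every open set is a union of nonoverlapping dyadic $(2^{-i},1)$-boxes. So $N$ can be covered by $(r,1)$-boxes of arbitrarily small total volume. By (3.1), the part of $G$ in such a box has an image of diameter at most $Cr^2$. Hence $\mathcal H^{S-1/2}(\Psi(N))=0$ by (3.2).

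*Step 2:* Let $G_y=\{s\mid(y,s)\in G\}$. Let $G^*$ be the Borel set of all $(y,s)\in G$ for which $s$ is a density point of $G_y$. By Fubini's theorem, $G\setminus G^*$ is a null set. So it remains to treat $G^*$.

Fix $\eta\in(0,1)$. Let $G^i$ be the set of $(y,s)\in G^*$ such that, for every $r\le1/i$, each subinterval of $[s-r,s+r]$ of length $\eta r$ meets $G_y$. These sets increase to $G^*$.

Let $(y,s)$ and $(y',s')$ be points of $G^i$ in a common $(r,\eta)$-box with $r\le1/i$. There is a monotone chain $s=s_0,s_1,\dots,s_l,s'$ with all $s_j\in G_y$ and all steps at most $2\eta r$. The squares of the steps sum to at most $2\eta r^2$. Applying (3.1) along the chain, we get
$$|\psi(y,s)-\psi(y',s')|\le2\eta r^2+|y-y'|\le C\eta r^2 .$$
Cover $G$ by a grid of $(r,\eta)$-boxes and let $r\to0$. Then (3.2) yields $\mathcal H^{S-1/2}(\Psi(G^i))\le C'\eta^{1/2}$, with $C'$ independent of $i$ and $\eta$. Now let $i\to\infty$, and then $\eta\to0$. ■

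**Proof of Theorem 3.1:** Take a rational basis of $\mathbf R^S$ with coordinates $(y,\tau)$, an integer $j\ge1$, and a rational cube of side $1/j$ in these coordinates. Let $\Sigma'$ consist of the points $p$ of this cube for which $|V(p)|\le j$ and
$$V(p+(y,\tau))\le V(p)-\sqrt\tau/j\qquad\text{whenever }|y|\le\tau\le1/j .$$
Every nonempty open cone contains $\{|y|\le\tau\}\setminus\{0\}$ for some rational basis. Hence, by Theorem 2.1, these countably many sets $\Sigma'$ cover $\Sigma$.

Let $(y,\tau)$ and $(y',\tau')$ belong to $\Sigma'$, with $\tau\le\tau'$, and let $s,s'$ be the values of $jV$ at these points. Either $\tau'-\tau<|y-y'|$, or else $s-s'\ge\sqrt{\tau'-\tau}$. In both cases
$$|\tau-\tau'|\le|y-y'|+|s-s'|^2 .$$
So on $\Sigma'$ the coordinate $\tau$ is a function $\psi$ of $(y,s)$. This function is defined on a bounded set and satisfies (3.1). It extends with the same inequality to the closure $G$ of that set. Since $\Sigma'\subseteq\Psi(G)$, Lemma 3.2 completes the proof. ■

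**Remark 3.3:** Theorems 2.1 and 3.1 use only that $I^0$ and $I$ are $C^2$ maps on an open subset of a Banach space. Theorem 3.1 also holds for controls which are only locally optimal in the $L^1$ norm. To see this, restrict the problem to each member of a countable base of $L^1$.

## 4. Singular minimizers in sub-Riemannian geometry

Let $\Delta$ be a smooth bracket generating distribution with a smooth metric on an $n$-dimensional manifold $M$, and fix $x_0\in M$. The structure can be generated by finitely many vector fields $X_1,\dots,X_m$. Write $X_w=\sum w^iX_i$. Minimizers of constant speed are the solutions of
$$\int_0^1|u|^2dt\to\min,\qquad\dot x=X_u(x),\quad x(0)=x_0,\quad x(1)=p .$$
A minimizer is *singular* if $\Lambda_0\ne\{0\}$. The *minimizing Sard property* at $x_0$ says that the singular minimizers end in a Lebesgue null set. Hausdorff measures refer to any Riemannian metric on $M$.

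Each $\lambda\in\Lambda_0$ determines an adjoint arc $\lambda(t)$ which annihilates $\Delta$. We use the following facts [2, Section 12.3]. If $Q_\lambda$ has finite index, then the *Goh condition* $\langle\lambda(t),[X_i,X_j]\rangle\equiv0$ holds. Moreover, the *Legendre form*
$$w\mapsto\langle\lambda(t),[[X_{u(t)},X_w],X_w]\rangle \tag{4.1}$$
is then semidefinite for almost all $t$, with a sign that does not depend on $\lambda$. By density, it does not matter whether the index is taken in $L^2$ or in $L^\infty$.

The *Goh rank* of the minimizer is the dimension of the space of all $\lambda\in\Lambda_0$ which satisfy the Goh condition.

**Theorem 4.1:** *Consider the minimizers from $x_0$ which have at least one of the following properties:*

*(i) the Goh rank is at most one;*

*(ii) no nonzero $\lambda\in\Lambda_0$ satisfies the Goh condition with (4.1) vanishing for almost all $t$.*

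*The strictly abnormal ones among them end in a set of $\mathcal H^{n-1/2}$-measure zero. The singular ones among them end in a Lebesgue null set.*

**Proof:** In case (i), $\Lambda_f$ lies in a line. In case (ii) it contains no line, because $\pm\lambda\in\Lambda_f$ makes (4.1) vanish. So (1.3) holds. The first statement follows from Theorem 3.1 and Remark 3.3, applied in countably many charts for the endpoint.

A singular minimizer which is not strictly abnormal is a normal geodesic. The exponential map factors through the endpoint map, so this geodesic ends at a critical value of the exponential map. These values form a null set by Sard's theorem. ■

The Lebesgue statement in case (i) is Rifford's theorem [14]. Case (ii) leads to a pointwise criterion. Put $\Delta^2=\Delta+[\Delta,\Delta]$, and consider at a point $x$ the condition
$$\Delta^2(x)+[[X,\Delta],\Delta](x)=T_xM\quad\text{for every section $X$ of $\Delta$ with }X(x)\ne0. \tag{4.2}$$

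**Corollary 4.2:** *If (4.2) holds at $x_0$, or at almost every point of $M$, then the minimizing Sard property holds at $x_0$. In the first case, the strictly abnormal minimizers from $x_0$ end in a set of $\mathcal H^{n-1/2}$-measure zero.*

**Proof:** The left side of (4.2) depends on $X$ only through $X(x)$. By compactness of the unit sphere, (4.2) is therefore an open condition on $x$. It suffices to show that a nonconstant minimizer which meets this open set has property (ii).

Let $\lambda$ satisfy the Goh condition, and let (4.1) vanish. Differentiating the Goh condition gives $\langle\lambda(t),[X_{u(t)},[X_i,X_j]]\rangle=0$ almost everywhere. By the Jacobi identity, the matrix $\langle\lambda(t),[[X_{u(t)},X_i],X_j]\rangle$ is symmetric. Its quadratic form is (4.1), so it is zero. Since $\dot x\neq0$ almost everywhere, (4.2) gives $\lambda(t)=0$ for some $t$. Hence $\lambda=0$. ■

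**Remark 4.3:** The bracket criterion in [14] requires $\Delta^2+[X,\Delta^2]$ to have codimension at most one. Condition (4.2) does not imply this. For instance, regard the free complex nilpotent group of rank two and step three as a real group, with growth vector $(4,6,10)$. There this codimension is two, and horizontal lines have Goh rank two. But (4.2) holds, and it holds at $x_0$ for every distribution with the same 2-jet at $x_0$.

## 5. Two examples

For a $C^\infty$ program in finitely many variables, all critical values of the constraint map together have dimension at most $S-1$ [10, 3.4.3]. The first example shows that control problems behave differently, even with polynomial data.

**Example 5.1:** *For every $d<S-\frac12$ there is a problem (1.1) with polynomial data for which $\Sigma$ has Hausdorff dimension greater than $d$.*

It suffices to treat $S=1$. Adding $S-1$ new controls with constraints $\int u^\gamma dt=p^\gamma$ multiplies $\Sigma$ by $\mathbf R^{S-1}$.

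Fix $\rho\in(0,\frac12)$. Put $q=\rho^{1/3}$, $\omega=\pi/\log(1/q)$ and $\kappa=1+i\omega$. The states are $X,\eta\in\mathbf C$ and $y\in\mathbf R$, all starting at $0$. Their derivatives are the controls, each of modulus less than $R=2|\kappa|+12$. With $s=\operatorname{Im}X$ define
$$g(t,y,s)=t\,s\,y\,(3s^2-y^2),\qquad r_1=t\dot X-\kappa X,\qquad r_2=t\dot\eta+(1+\kappa)\eta-g_s(t,y,s),$$
$$z=|X(1)-1|^2+\int_0^1\big(|r_1|^2+|r_2|^2+(y^2-s^2)^2\big)\,dt,$$
$$F=\int_0^1\big(g+\operatorname{Im}(\eta r_1)\big)\,dt-\operatorname{Im}\big(\eta(1)(X(1)-1)\big).$$
The problem is given by
$$I^0=-\int_0^1sy\,dt,\qquad I^1=F+Mz,$$
where $M$ is a large constant. Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\rho$.

*1. The arcs with $z=0$.* Let $s_0(t)=t\sin(\omega\log t)$. On $J_k=[q^{k+1},q^k]$ this function vanishes only at the endpoints, and $s_0(qt)=-qs_0(t)$. For a sequence of signs $\sigma=(\sigma_k)_{k\ge0}$ put $y_\sigma=\sigma_ks_0$ on $J_k$. The arcs with $z=0$ are
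$$X=t^\kappa,\qquad y=y_\sigma,\qquad\eta=t^{-1-\kappa}\int_0^t\tau^\kappa g_s\,d\tau .$$
Here $|g_s|\le8t^4$, so their controls lie in a compact subset of $U$. On these arcs $I^1=P(\sigma)$ and $I^0=-W(\sigma)$, where
$$P(\sigma)=\int_0^1 g(t,y_\sigma,s_0)\,dt=a\sum\sigma_k\rho^{2k},\qquad W(\sigma)=\int_0^1 s_0y_\sigma\,dt=b\sum\sigma_k\rho^k,$$
with constants $a,b>0$.

*2. Their derivatives.* For an arbitrary arc put $E=X-t^\kappa$. Then $r_1=t\dot E-\kappa E$, and
$$\operatorname{Re}\int_0^1\bar Er_1\,dt=\tfrac12|E(1)|^2-\tfrac32\|E\|_{L^2}^2 .$$
Hence $\|E\|_{L^2}^2\le z$. Integration by parts gives
$$\int_0^1\eta r_1\,dt-\eta(1)E(1)=-\int_0^1(g_s+r_2)E\,dt.$$
Since $\operatorname{Im}E=s-s_0$, Taylor's formula yields
$$F=\int_0^1g(t,y,s_0)\,dt+O(z). \tag{5.1}$$
We have $g_y(t,y_\sigma,s_0)=0$. So (5.1) shows that $DI^1=0$ at every arc with $z=0$. Clearly $DI^0\ne0$ there.

*3. An error bound.* We claim that for every arc there is a sequence $\sigma$ with
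$$|F-P(\sigma)|\le Cz,\qquad|I^0+W(\sigma)|\le C\sqrt z. \tag{5.2}$$
Put $\Theta=(|y|+|s_0|)\,|y-y_\sigma|$. We first choose each $\sigma_k$ so that
$$\int_{J_k}\Theta^2dt\le C\int_{J_k}(y^2-s_0^2)^2dt. \tag{5.3}$$
Only the bound $|\dot y|\le R$ will be used, so by scaling we may take $k=0$.

Let $\ell(t)$ be the distance from $t$ to the endpoints of $J_0$. Then $c\ell\le|s_0|\le C\ell$. Let $\mu$ be the largest value of $\ell$ at a zero of $y$ in $J_0$, with $\mu=0$ if there is no zero. On the interval $\{\ell>\mu\}$ the function $y$ has one sign. Choose $\sigma_0$ so that $y_\sigma$ has this sign. There $\Theta=|y^2-s_0^2|$.

On $\{\ell\le\mu\}$ we have $\Theta\le2|y^2-s_0^2|+4s_0^2$, and the integral of $s_0^4$ over this set is at most $C\mu^5$. If $\mu>0$, then around a zero of $y$ with $\ell=\mu$ there is an interval of length $c\mu$ on which $|y|\le|s_0|/2$ and $|s_0|\ge c\mu$. So the integral on the right of (5.3) is at least $c\mu^5$. This proves (5.3).

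Summing over $k$ and using $\|E\|_{L^2}^2\le z$, we get $\int_0^1\Theta^2dt\le Cz$. Furthermore,
$$|g(t,y,s_0)-g(t,y_\sigma,s_0)|=t|s_0|(y-y_\sigma)^2|y+2y_\sigma|\le2\Theta^2,\qquad|sy-s_0y_\sigma|\le R|E|+\Theta .$$
Together with (5.1), these inequalities give (5.2).

*4. Optimality.* Let $p=P(\sigma^*)$. Take any admissible arc of $(P)_p$, with $\sigma$ as in (5.2). Then
$$(M-C)z\le P(\sigma^*)-P(\sigma).$$
Let $M>C$. If $\sigma=\sigma^*$, then $z=0$ and $I^0=-W(\sigma^*)$. Otherwise let $k$ be the first index at which the sequences differ. Necessarily $\sigma_k^*=1$ and $\sigma_k=-1$, and $(M-C)z\le3a\rho^{2k}$. Therefore
$$I^0+W(\sigma^*)\ge\Big(2b\,\frac{1-2\rho}{1-\rho}-C\sqrt{\frac{3a}{M-C}}\Big)\rho^k>0$$
for large $M$, chosen independently of $\sigma^*$.

So the optimal arc of $(P)_p$ has $z=0$. It is strictly abnormal by part 2, and (1.3) holds because $S=1$. Thus $\Sigma$ contains the Cantor set of all numbers $P(\sigma)$. Its dimension is $\log2/(2\log(1/\rho))$, which tends to $\frac12$ as $\rho\to\frac12$. ■

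The second example shows that Theorem 3.1 fails as soon as $\Lambda_f$ is allowed to be a half-plane. It adapts the idea of BATES' smooth maps of rank one onto the plane [8].

**Example 5.2:** *There is a problem (1.1) with $C^\infty$ data, $U=\mathbf R$ and $S=2$ with the following property. For almost every $p$ in a square, optimal controls exist, all of them are strictly abnormal, and each has a closed half-plane as its cone $\Lambda_f$.*

Choose smooth functions $\chi,\phi$ on $\mathbf R$ with $\chi=1$ on $(-\infty,1]$, $\chi>0$ on $(1,2)$, $\chi=0$ on $[2,\infty)$, and $\phi(\xi)=\operatorname{sign}\xi$ for $|\xi|\ge1$. With the unit vectors $e_1,e_2$ of $\mathbf R^2$ put
$$\delta_l=e^{-l!},\qquad\varepsilon_l=\sum_{i>l}\delta_i,\qquad N_l=\{k\mid(l+2)!\le k<(l+3)!\},$$
$$\theta_{2j}=2^{-j}e_1,\qquad\theta_{2j+1}=2^{-j}e_2 .$$

In each interval $(1-\frac1j,1-\frac1{j+1})$, $j\ge1$, place a rescaled copy of a fixed nonnegative smooth bump function, with integral one. Call the first of them $\beta_0$. Group the others, in their natural order, into stages $l=3,4,\dots$. Stage $l$ consists of a pair $\alpha_k,\beta_k$ for each $k\in N_l$, followed by one function $\gamma_l$.

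The states $\xi,z\in\mathbf R$ and $\zeta\in\mathbf R^2$ start at $0$. With sums over $l\ge3$ and $k\in N_l$, let
$$\dot\xi=\sum\delta_{l-2}\,\alpha_k\,u,\qquad\dot\zeta=\sum\varepsilon_l^{-1}\beta_k\,\phi(\xi/\delta_{l-1})\,\theta_k,$$
$$\dot z=\beta_0u^2+\sum2\delta_l\,\beta_k\,\chi(2z/\delta_{l-1})\,\chi(\xi^2/\delta_{l-1}^2),$$
$$I^0=\int_0^1\beta_0u\,dt,\qquad I=z(1)e_1+\int_0^1\sum_{l\ge3}\delta_{l+1}\,\gamma_l\,\chi(z/\delta_l)\,\zeta\,dt .$$

*1. Smoothness.* In stage $l$, and for bounded $u$ and $\zeta$, each derivative of order $r$ of the data is bounded by a fixed power of $(l+3)!$ times one of
$$\delta_{l-2},\qquad\delta_{l+2}^{1/3}\,\delta_{l+1}^{-1}\,\delta_{l-1}^{-r},\qquad\delta_l\,\delta_{l-1}^{-r},\qquad\delta_{l+1}\,\delta_l^{-r}.$$
Since $\delta_{l+1}=\delta_l^{\,l+1}$, these bounds tend to zero. So the data, extended by zero for $t\ge1$, are of class $C^\infty$.

*2. Arcs with $z(1)>0$.* Let $z_l,\zeta_l$ be the values of the states at the end of stage $l$. The function $z$ is nondecreasing, and after stage $l$ it can increase only while it is below $\delta_l$. Hence $\chi(z_l/\delta_l)=\chi(z(1)/\delta_l)$, and
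$$I=z(1)e_1+\sum_l\delta_{l+1}\,\chi(z(1)/\delta_l)\,\zeta_l. \tag{5.4}$$

Suppose that the $l$-th term is nonzero, so that $z(1)<2\delta_l$. Let $3\le i\le l$ and $k\in N_i$. On the support of $\beta_k$ the state $\xi$ is constant and $z<\delta_{i-1}/2$. If $|\xi|\le\delta_{i-1}$ there, then $z$ would increase by $2\delta_i$, which is impossible. So all values of $\phi$ which enter $\zeta_l$ are $\pm1$, and $\zeta_l$ belongs to a fixed finite set.

If $z(1)>0$, only finitely many terms of (5.4) are nonzero. Then $I$ lies on one of countably many smooth curves parametrized by $z(1)$. Their union $\mathcal N$ is a null set.

*3. Arcs with $z(1)=0$.* Given any signs $\sigma_k$, a control with $|u|\le4$ and $\beta_0u=0$ achieves $\xi=2\sigma_k\delta_{l-1}$ on the support of $\beta_k$, for all $l$ and $k\in N_l$. Then $z(1)=0$, and (5.4) gives $I=\sum\sigma_k\theta_k$. These sums fill a square.

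For $p$ in this square and outside $\mathcal N$, every admissible arc has $z(1)=0$. It therefore has $\beta_0u=0$ and $I^0=0$, and so it is optimal.

Along such an arc, on the supports of the corresponding bump functions, the factors $\chi(\xi^2/\delta_{l-1}^2)$ vanish to infinite order, and all other factors $\chi$ and $\phi$ are locally constant. The variational equations give
$$DI=0,\qquad D^2I(v,v)=2e_1\int_0^1\beta_0v^2dt,\qquad DI^0\ne0 .$$
Thus the control is strictly abnormal, and $\Lambda_f=\{\lambda\mid\lambda e_1\ge0\}$. ■

We do not know whether the behaviour of Example 5.2 can occur with analytic data.
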